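# Necessary and sufficient tuning for the generic equivalence of inexact two-sided Rayleigh quotient iteration and Jacobi–Davidson

Claude

*Autonomous unpublished manuscript*

**Abstract**

With Petrov–Galerkin–Krylov solves, two-sided Rayleigh quotient iteration is known to reproduce the simplified two-sided Jacobi–Davidson method if one particular tuned preconditioner is used. Here all preconditioners are determined for which this holds for every matrix with given eigenvalue residuals. For zero initial guesses, dimension $n\ge4$, and approximations that are not yet eigenvectors, they form an explicit three-parameter family. For any other preconditioner and almost every such matrix, no Krylov method with fewer than $n$ steps reproduces the Jacobi–Davidson pair of any inner step $2\le i\le n-2$. In the same generic sense, no preconditioner gives an equivalence for GMRES when the correction equation is projected orthogonally. Moreover, the equivalence is extended to further tuning strategies, with exact breakdown conditions. At a simple eigenvalue, the tuned Petrov–Galerkin iteration is shown to converge locally quadratically for every fixed inner tolerance.

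## 1 Motivation

We are concerned with eigentriples $(\lambda,x,y)$ of a large matrix pencil,
$$Ax=\lambda Mx,\qquad A^Hy=\bar\lambda M^Hy,\qquad A,M\in\mathbb C^{n\times n}.\tag{1}$$
Given approximations $u,v$ with $v^HMu\neq0$ and a shift $\theta$, two-sided inverse iteration takes its next approximations from the forward and adjoint systems
$$Cu_+=Mu,\qquad C^Hv_+=M^Hv,\qquad C:=A-\theta M.\tag{2}$$
The choice $\theta=\rho(u,v):=v^HAu/v^HMu$ gives two-sided Rayleigh quotient iteration (TRQI). The simplified two-sided Jacobi–Davidson method (TJD) instead corrects $u$ and $v$ by solving two projected systems. With exact solves both methods yield the same directions. With Krylov solves this depends on the preconditioner.

Simoncini and Eldén [8] proved an equivalence for Galerkin–Krylov solves of Hermitian problems. Hochstenbach and Sleijpen [6] proved its two-sided version for $M=I$ without preconditioning. For the one-sided methods, tuned preconditioners were brought in by Freitag and Spence [2], the generalized problem was treated in [3], and the result was refined by Szyld and Xue [9]. The closest result to ours is due to Freitag and Kürschner [1, Theorem 12]. Normalize $v^HMu=1$, and let $Q$ be the matrix by which TJD applies its projected preconditioner. They show that, barring breakdown, $i+1$ inner steps of TRQI reproduce $i$ inner steps of TJD if the preconditioner $S$ of TRQI is given by $S^{-1}=Q+uv^H$. All these results give sufficient conditions, and we know of no converse.

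Our main result, Theorem 10, is a characterization. Fix $M,\theta,u,v,Q,S$ and the residuals $r_u=Cu$, $r_v=C^Hv$. Assume that $n\ge4$, that neither $u$ nor $v$ is an eigenvector, and that the inner solves start from zero. Then the equivalence holds for all $A$ with these residuals if and only if
$$S^{-1}=\alpha Q+\sigma uv^H+\tau\,Qr_ur_v^HQ\qquad\text{for some }\alpha,\sigma,\tau\in\mathbb C.\tag{3}$$
If (3) fails, then for almost all such $A$ the TJD pair of an inner step $2\le i\le n-2$ does not even lie in the Krylov spaces that TRQI builds in $n-1$ steps.

We also extend the sufficient part of [1, Theorem 12]. Theorem 6 identifies the scaling constants and replaces the no-breakdown assumption by exact existence conditions. With a matching $Q$, it covers every preconditioner that acts like $M$ on $u$ and $v$. After a change of initial guess it also covers those that act like $A$, provided $\theta$ and $\rho(u,v)$ are nonzero. The latter were proposed in [1] without an equivalence result.

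Section 2 treats the outer convergence, and Section 3 the inner iteration and tuning. Section 4 contains the equivalence, its converse and the case of GMRES. Section 5 gives an example.

**Notation.** Norms are Euclidean and $e_l$ is the $l$th unit vector. We put $\mathcal K_j(B,w)=\operatorname{span}\{w,Bw,\dots,B^{j-1}w\}$ and $\mathcal K_0=\{0\}$. We write $w\parallel z$ if $w$ is a nonzero multiple of $z$. Superscripts $(i)$ count inner steps, and arithmetic is exact. Null sets refer to Lebesgue measure. A polynomial in a matrix argument means a polynomial in the real and imaginary parts of its entries. Unless it vanishes identically, its zeros form a null set with open dense complement.

## 2 Convergence theory for inexact two-sided RQI

In this section the pencil is regular, $\lambda$ is a simple finite eigenvalue, $\|x\|=\|y\|=1$, and $\omega=|y^HMx|^{-1}$. There is a $\psi>0$ such that, for $\theta$ near $\lambda$,
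$$\|Cd\|\ge\psi\|d\|\quad(d\perp M^Hy),\qquad \|C^He\|\ge\psi\|e\|\quad(e\perp Mx).\tag{4}$$
As in [1, 6], write $u\parallel x+d$ and $v\parallel y+e$ with such $d,e$, and put $\delta=\|d\|$, $\epsilon=\|e\|$. The errors of the next iterates are $\delta_+,\epsilon_+$.

We consider inexact solves of (2) whose residuals $f=Mu-Cu_+$ and $g=M^Hv-C^Hv_+$ satisfy
$$\|f\|\le\xi^R\|Mu\|,\qquad\|g\|\le\xi^L\|M^Hv\|,\qquad v^Hf=u^Hg=0.\tag{5}$$
Tuned Petrov–Galerkin solves always have the last property, see Theorem 6. It removes the restriction $\omega\max\{\xi^R\|Mu\|,\xi^L\|M^Hv\|\}<1$ imposed in [1, Theorems 2 and 3]. The idea of using this orthogonality is due to Jia [7], who treated Hermitian matrices.

**Theorem 1** (Convergence with large inner tolerances). *There are $\gamma_0,\gamma_1>0$, depending only on $A,M,\lambda$, with the following property. If $\theta=\rho(u,v)$, (5) holds, and $\max\{\delta,\epsilon,\epsilon\xi^R,\delta\xi^L\}\le\gamma_0$, then*
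$$\delta_+\le\gamma_1\delta\epsilon(\delta+\xi^R),\qquad\epsilon_+\le\gamma_1\delta\epsilon(\epsilon+\xi^L).\tag{6}$$
*A sequence of TRQI steps satisfying (5), with unit iterates and a sufficiently good start, therefore converges at least*

1. *cubically, if $\xi^R\le\eta\|r_u\|$ and $\xi^L\le\eta\|r_v\|$, for any fixed $\eta$;*
2. *quadratically, if $\xi^R,\xi^L\le\eta$, for any fixed $\eta$;*
3. *linearly, if $\xi^R\le\eta/\|r_v\|$ and $\xi^L\le\eta/\|r_u\|$, for sufficiently small $\eta$.*

*Proof.* Scale the two systems so that $u=x+d$ and $v=y+e$. For small $\gamma_0$,
$$|\theta-\lambda|=\frac{|e^H(A-\lambda M)d|}{|y^HMx+e^HMd|}\le2\omega\|A-\lambda M\|\delta\epsilon,\qquad\|f\|\le2\|M\|\xi^R.$$
Write $u_+=ax+w$ with $w\perp M^Hy$. Since $y^Hf=-e^Hf$, multiplying $Cu_+=Mu-f$ by $y^H$ gives
$$a(\lambda-\theta)=1+\chi,\qquad\chi=\frac{e^Hf}{y^HMx},\qquad|\chi|\le\omega\epsilon\|f\|\le\tfrac12 .$$
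Hence $Cw=Md-f-\chi Mx$, and (4) yields
$$\delta_+=\frac{\|w\|}{|a|}\le\frac{2|\theta-\lambda|}{\psi}\Big(\|M\|\delta+(1+\omega\|M\|\epsilon)\|f\|\Big).$$
This is the first bound in (6), and the second is symmetric.

We have $C(x+d)=(\lambda-\theta)Mx+Cd$. By (4) and the bound on $|\theta-\lambda|$, the residual norm $\|r_u\|$ of the unit iterate therefore lies between two fixed positive multiples of $\delta$. The same holds for $\|r_v\|$ and $\epsilon$. In each of the three cases, a sufficiently good start thus satisfies the hypothesis, and (6) at least halves $\max\{\delta,\epsilon\}$. The hypothesis persists by induction, and (6) gives the stated orders. □

## 3 The inner iteration and tuned preconditioners

From now on we consider one outer step, with $v^HMu=1$. The shift $\theta$ is arbitrary and nothing is assumed about the spectrum. We keep the name TRQI for the solution of (2) with any shift.

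### 3.1 Simultaneous solution

Consider a pair of systems with matrices $C$ and $C^H$, and two subspaces with basis matrices $W$ and $Z$. The forward Petrov–Galerkin iterate differs from its initial guess by a vector in $\operatorname{range}W$, and its residual is orthogonal to $\operatorname{range}Z$. For the adjoint iterate the roles of $W$ and $Z$ are exchanged.

We say that the iterates *exist* if $Z^HCW$ is square and nonsingular. An empty matrix has determinant one. This notion does not depend on breakdowns at earlier steps, or on how an implementation passes them.

For TRQI with a nonsingular preconditioner $S$ and initial guesses $u^{(0)},v^{(0)}$, the iterates $u^{(j)},v^{(j)}$ are defined by the subspaces
$$\begin{aligned}\mathcal U^{(j)}&=\mathcal K_j\big(S^{-1}C,\;S^{-1}(Mu-Cu^{(0)})\big),\\ \mathcal V^{(j)}&=\mathcal K_j\big(S^{-H}C^H,\;S^{-H}(M^Hv-C^Hv^{(0)})\big).\end{aligned}\tag{7}$$

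Let $\Pi_1=I-Muv^H$ and $\Pi_2=I-uv^HM$. TJD seeks $s\perp M^Hv$ and $t\perp Mu$ with
$$\Pi_1C\Pi_2s=-\Pi_1r_u,\qquad\Pi_2^HC^H\Pi_1^Ht=-\Pi_2^Hr_v,$$
and continues with $u+s$ and $v+t$. Its preconditioner is applied by multiplication with a matrix $Q$ satisfying
$$QMu=0,\qquad v^HMQ=0.\tag{8}$$
We assume (8) throughout. For a standard preconditioner $P$ with $v^HMP^{-1}Mu\ne0$, this matrix is
$$Q_P=P^{-1}-\frac{P^{-1}Mu\,v^HMP^{-1}}{v^HMP^{-1}Mu},\tag{9}$$
which has rank $n-1$, see [1, (39)–(40)].

The TJD iterates $s^{(i)},t^{(i)}$ start from zero and use the subspaces $\mathcal K_i(QC,Qr_u)$ and $\mathcal K_i(Q^HC^H,Q^Hr_v)$. By (8) the projectors drop out of the Petrov–Galerkin conditions, which become those for $Cs=-r_u$ and $C^Ht=-r_v$. Also by (8), the sums
$$\mathcal L_R^{(i)}=\operatorname{span}\{u\}\oplus\mathcal K_i(QC,Qr_u),\qquad\mathcal L_L^{(i)}=\operatorname{span}\{v\}\oplus\mathcal K_i(Q^HC^H,Q^Hr_v)\tag{10}$$
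are direct.

### 3.2 Tuned preconditioners

**Definition 2.** A nonsingular $S$, used with an initial guess $u^{(0)}\in\operatorname{span}\{u\}$, is *forward tuned to $Q$* if, for some $\alpha\neq0$,
$$S^{-1}(Mu-Cu^{(0)})\parallel u,\qquad\operatorname{range}(S^{-1}-\alpha Q)\subseteq\operatorname{span}\{u,Qr_u\}.\tag{11}$$
It is *tuned to $Q$* if the same also holds for the adjoint problem, in which $A,M,\theta,S,Q,u,v,u^{(0)}$ are replaced by $A^H,M^H,\bar\theta,S^H,Q^H,v,u,v^{(0)}$.

**Lemma 3** (Generalization of [1, Lemma 11]). *If $S$ is forward tuned to $Q$, then $\mathcal U^{(i+1)}=\mathcal L_R^{(i)}$ for all $i\ge0$. If $S$ is tuned to $Q$, then also $\mathcal V^{(i+1)}=\mathcal L_L^{(i)}$.*

*Proof.* Put $B=S^{-1}$. The case $i=0$ is the first condition in (11). That condition also gives
$$\mathcal U^{(2)}=\operatorname{span}\{u,Br_u\}=B\operatorname{span}\{Mu,r_u\}.$$
By (8) and the second condition in (11), this space is contained in $\mathcal L_R^{(1)}$. If $Qr_u=0$, both spaces equal $\operatorname{span}\{u\}$. Otherwise $Mu$ and $r_u$ are independent, and both spaces have dimension two. This settles $i=1$.

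If the claim holds for some $i\ge1$, then
$$\mathcal U^{(i+2)}=\mathcal U^{(2)}+BC\,\mathcal U^{(i+1)}=\mathcal L_R^{(1)}+BC\mathcal L_R^{(i)}=\mathcal L_R^{(1)}+QC\mathcal L_R^{(i)}=\mathcal L_R^{(i+1)}.$$
The adjoint statement is symmetric. □

**Lemma 4** (Three classes of tuned preconditioners). *Let $S$ be nonsingular.*

1. *If (3) holds with $\alpha\ne0$, then $S$ is tuned to $Q$, with zero initial guesses.*
2. *If $Su=Mu$ and $S^Hv=M^Hv$, then $S$ is tuned to $Q=\Pi_2S^{-1}\Pi_1$, with zero initial guesses.*
3. *If $Su=Au$, $S^Hv=A^Hv$, $\theta\ne0$ and $v^HAu\ne0$, then $S$ is tuned to $Q=\Pi_2S^{-1}\Pi_1$, with $u^{(0)}=-u/\theta$ and $v^{(0)}=-v/\bar\theta$.*

*Proof.* By symmetry it suffices to check (11). Put $B=S^{-1}$. In case 1 we have $BMu=\sigma u$, which is nonzero, and the range condition is evident.

In cases 2 and 3, $Q$ satisfies (8) and
$$B-Q=u\,v^HMB+(\Pi_2BMu)\,v^H.$$
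In case 2 we have $BMu=u$, so the last term vanishes. In case 3 we have $Mu-Cu^{(0)}=Au/\theta$, which $B$ maps to $u/\theta$. Furthermore,
$$Qr_u=\Pi_2B\big(Au-(v^HAu)Mu\big)=-(v^HAu)\,\Pi_2BMu,$$
so $\Pi_2BMu\in\operatorname{span}\{Qr_u\}$. □

**Remark 5.** Special initial guesses play a similar role in the comparison of two-level preconditioners [10]. Note also that the conditions of case 2 do not require a rank-two modification of $P$, contrary to a remark in [1, Section 3.3]. They hold for the two-sided rank-one update of Griewank and Walther [5],
$$S=P+\frac{(M-P)u\,v^H(M-P)}{v^H(M-P)u},$$
whenever it is defined and nonsingular. The associated $Q$ need not be $Q_P$, however; see Remark 11.

## 4 Equivalence of two-sided RQI and simplified two-sided Jacobi–Davidson

### 4.1 Sufficient conditions

The proof of the next theorem uses the bordered-matrix argument of [1, 2, 6, 8].

**Theorem 6** (Generalization of [1, Theorem 12]). *Let $S$ be tuned to $Q$ and let $i\ge0$.*

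1. *Suppose that $s^{(i)},t^{(i)}$ exist, and put $\beta^{(i)}=v^HC(u+s^{(i)})$. Then $u^{(i+1)},v^{(i+1)}$ exist if and only if $\beta^{(i)}\ne0$. In that case*
$$u^{(i+1)}=\frac{u+s^{(i)}}{\beta^{(i)}},\qquad v^{(i+1)}=\frac{v+t^{(i)}}{\overline{\beta^{(i)}}},\tag{12}$$
*and their residuals in (2) are*
$$f=-\frac{\Pi_1C(u+s^{(i)})}{\beta^{(i)}},\qquad g=-\frac{\Pi_2^HC^H(v+t^{(i)})}{\overline{\beta^{(i)}}}.\tag{13}$$
2. *Suppose that $u^{(i+1)},v^{(i+1)}$ exist. Then $s^{(i)},t^{(i)}$ exist if and only if $v^HMu^{(i+1)}\ne0$.*

*Proof.* Let $W,Z$ be basis matrices of the two TJD spaces, and put $T=Z^HCW$. By Lemma 3, $[u,W]$ and $[v,Z]$ are basis matrices of the TRQI spaces. Under either hypothesis $T$ is therefore square. The initial guesses lie in the TRQI spaces, so they do not shift them.

The projected matrix of TRQI is
$$\widehat T=[v,Z]^HC[u,W]=\begin{bmatrix}v^HCu&r_v^HW\\Z^Hr_u&T\end{bmatrix},$$
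and by (8) both projected right-hand sides equal $e_1$.

If $T$ is nonsingular, then $s^{(i)}=-WT^{-1}Z^Hr_u$ and $t^{(i)}=-ZT^{-H}W^Hr_v$. Hence $\beta^{(i)}$ is the Schur complement of $T$ in $\widehat T$. Thus $\det\widehat T=\beta^{(i)}\det T$, and
$$\widehat T\begin{bmatrix}1\\-T^{-1}Z^Hr_u\end{bmatrix}=\beta^{(i)}e_1,\qquad\widehat T^H\begin{bmatrix}1\\-T^{-H}W^Hr_v\end{bmatrix}=\overline{\beta^{(i)}}e_1.$$
This proves the existence criterion and (12). Formula (13) follows from $C(u+s^{(i)})=\beta^{(i)}Mu+\Pi_1C(u+s^{(i)})$ and its adjoint counterpart.

If $\widehat T$ is nonsingular, then $v^HMu^{(i+1)}=e_1^H\widehat T^{-1}e_1=\det T/\det\widehat T$, which proves part 2. □

**Remark 7.** By (13), $v^Hf=u^Hg=0$. Hence Theorem 1 applies to tuned TRQI, and to TJD if its inner iteration is stopped when the vectors (13) satisfy (5). Moreover, by (12), search spaces that contain $u$ and $v$ receive the same expansion from both methods.

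### 4.2 Necessary conditions

Throughout this subsection we assume:

**(H)** $n\ge4$, the initial guesses are zero, $S$ is nonsingular, $Q$ has rank $n-1$, $Qr_u\ne0$ and $Q^Hr_v\neq0$.

Since $\ker Q=\operatorname{span}\{Mu\}$ and $\ker Q^H=\operatorname{span}\{M^Hv\}$, the last two conditions say that $u$ is not a right eigenvector and $v$ is not a left eigenvector.

We keep $M,\theta,u,v,r_u,r_v,Q,S$ fixed and let $A$ range over
$$\mathcal A=\{A:\ (A-\theta M)u=r_u,\ \ (A-\theta M)^Hv=r_v\}.$$
Thus $S$ may be built in any way from a fixed $P$ and from $M,u,v,Au,A^Hv$. All tuned preconditioners in [1] are of this kind.

We first choose convenient coordinates. Factor $Q=X_2Y_2^H$, where $X_2,Y_2\in\mathbb C^{n\times(n-1)}$ have full rank. By (8), $X=[u,X_2]$ and $Y=[v,Y_2]$ are nonsingular. Replace
$$A,\ M,\ S,\ Q,\ u,\ v\quad\text{by}\quad Y^HAX,\ Y^HMX,\ Y^HSX,\ X^{-1}QY^{-H},\ X^{-1}u,\ Y^{-1}v.$$
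Forward spaces and iterates are multiplied by $X^{-1}$, and adjoint ones by $Y^{-1}$. Conditions (3) and (11) are invariant. We obtain
$$u=v=Mu=M^Hv=e_1,\qquad Q=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad C=\begin{bmatrix}\beta^{(0)}&c^H\\b&D\end{bmatrix}.\tag{14}$$
Here $\beta^{(0)}$ and the vectors $b,c\ne0$ are fixed, and $A\mapsto D$ is an affine bijection from $\mathcal A$ onto $\mathbb C^{(n-1)\times(n-1)}$. Moreover $\mathcal L_R^{(l)}=\mathbb C\times\mathcal K_l(D,b)$.

Fix $i$ with $2\le i\le n-2$, and put $K=[b,Db,\dots,D^{i-1}b]$ and $L=[c,D^Hc,\dots,(D^H)^{i-1}c]$. If $\Delta(D):=\det(L^HDK)\ne0$, then $u+s^{(i)}$ equals
$$z(D)=\begin{bmatrix}1\\-K(L^HDK)^{-1}L^Hb\end{bmatrix}.\tag{15}$$
For use in Section 4.3, we also allow the second choice $L=NDK$, where $N$ is a fixed Hermitian positive definite matrix. The next two lemmas hold for both choices. In both cases $\Delta(D)$ and $\Delta(D)z(D)$ are polynomial in $D$.

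The first lemma prescribes the TJD iterate by means of a companion matrix, a device familiar from [4]. In particular it shows that $\Delta\not\equiv0$.

**Lemma 8** (Prescribed corrections). *Let $p_1=b,p_2,\dots,p_i\in\mathbb C^{n-1}$ be linearly independent and not all orthogonal to $c$. There is a dense set of $\mu\in\mathbb C^i$, all with $\mu_i\neq0$, such that every $D$ with*
$$Dp_l=p_{l+1}\quad(l<i),\qquad D\sum_{l=1}^i\mu_lp_l=-b$$
*satisfies $\Delta(D)\ne0$ and $z(D)=\big[1;\sum_l\mu_lp_l\big]$.*

*Proof.* For $\mu_i\ne0$, the conditions determine $D$ on $\operatorname{span}\{p_1,\dots,p_i\}$. This space is invariant, and the restriction of $D$ has the characteristic polynomial
$$\pi(\zeta)=\mu_i^{-1}\Big(1+\sum_l\mu_l\zeta^l\Big).$$
We have $K=[p_1,\dots,p_i]$ and $DK\mu=-b$. So the formula for $z(D)$ holds whenever $\Delta(D)\ne0$. For $L=NDK$ this is always the case, since $\pi(0)\ne0$ implies that $DK$ has full rank.

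For the first choice of $L$, the entries of $L^HDK$ are $c^HD^{k+l-1}b$. Hence $\Delta$ is a rational function of $\mu$ alone, whose denominator is a power of $\mu_i$. It suffices to find one $\mu$ at which it is nonzero.

Any distinct nonzero numbers $\zeta_1,\dots,\zeta_i$ are the roots of $\pi$ for some $\mu$. Then $b=\sum_lx_l$ with the eigenvectors
$$x_l=\prod_{m\ne l}\frac{D-\zeta_mI}{\zeta_l-\zeta_m}\,b.$$
The numerator of $c^Hx_l$ is a linear combination of the elementary symmetric functions of the $\zeta_m$, $m\ne l$, with coefficients $\pm c^Hp_1,\dots,\pm c^Hp_i$. It is therefore a nonzero polynomial, and we can choose the roots so that $c^Hx_l\neq0$ for all $l$. With the Vandermonde matrix $V=(\zeta_l^{k-1})_{l,k}$, the matrix
$$L^HDK=V^T\operatorname{diag}(\zeta_l\,c^Hx_l)\,V$$
is then nonsingular. □

**Lemma 9** (Tuning is necessary). *Assume (H) and $2\le i\le n-2$. If the set of $D$ with $\Delta(D)\ne0$ and $z(D)\in\mathcal U^{(n-1)}$ is not a null set, then $S$ is forward tuned to $Q$.*

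*Proof.* Put $B=S^{-1}$ and $a=Be_1$, and write $\mathcal L^{(l)}$ for $\mathcal L_R^{(l)}$. The polynomial
$$\Phi(D)=\det\big[a,\ BCa,\ \dots,\ (BC)^{n-2}a,\ \Delta(D)z(D)\big]$$
vanishes on a set that is not null. Hence $\Phi\equiv0$, and we may evaluate it at special matrices.

*Step 1: a Krylov space that fills a given hyperplane.* Let $\mathcal R\neq c^\perp$ be a subspace of $\mathbb C^{n-1}$ of dimension $n-2$ that contains $b$. Put $\mathcal H=\mathbb C\times\mathcal R$, and let $\mathcal D$ be the linear space of all $D$ with range in $\mathcal R$. For $D\in\mathcal D$ we have $\operatorname{range}C\subseteq\mathcal H$, so
$$\mathcal U^{(n-1)}=B\,\mathcal K_{n-1}(CB,e_1)\subseteq B\mathcal H.$$
We show that equality holds for some $D\in\mathcal D$.

As $D$ ranges over $\mathcal D$, the lower block row $J=[b,D]B$ of $CB$ ranges over all linear maps $\mathbb C^n\to\mathcal R$ with $JSe_1=b$. We claim that there are a basis $w_1,\dots,w_{n-2}$ of $\mathcal R$ and such a map $J$ with
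$$Je_1=w_1,\qquad J[0;w_l]=w_{l+1}\quad(1\le l\le n-3).$$
If $Se_1=\kappa e_1$, take any basis with $w_1=b/\kappa$. Otherwise the last $n-1$ entries of $Se_1$ form a nonzero vector, and we choose the basis so that this vector is not in $\operatorname{span}\{w_1,\dots,w_{n-3}\}$. Then all conditions on $J$ are imposed on independent vectors and can be met.

For this $J$, induction gives
$$(CB)^le_1\in[0;w_l]+\mathbb C\times\operatorname{span}\{w_1,\dots,w_{l-1}\}\qquad(1\le l\le n-2).$$
Thus $\mathcal K_{n-1}(CB,e_1)=\mathcal H$. Full rank is expressed by a nonvanishing minor, so $\mathcal U^{(n-1)}=B\mathcal H$ on a dense subset of $\mathcal D$.

*Step 2: the range condition.* On this dense subset, $\Phi(D)=0$ means that $\Delta(D)z(D)\in B\mathcal H$. By continuity this holds for all $D\in\mathcal D$.

Take any $p_2\in\mathcal R$ outside $\operatorname{span}\{b\}\cup c^\perp$. Since $2\le i\le\dim\mathcal R$, we can extend $p_1=b,p_2$ to independent vectors $p_1,\dots,p_i\in\mathcal R$. The matrices of Lemma 8 can be chosen in $\mathcal D$, by letting them vanish on a complement of the span of these vectors. Hence $[1;\sum_l\mu_lp_l]\in B\mathcal H$ for a dense set of $\mu$, and so for all $\mu$. In particular $e_1$ and $[0;p_2]$ lie in $B\mathcal H$. The admissible $p_2$ are dense in $\mathcal R$. Thus $\mathcal H\subseteq B\mathcal H$, and so $B\mathcal H=\mathcal H$.

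Writing $\mathcal H=h^\perp$, we see that $h$ is an eigenvector of $B^H$. As $\mathcal R$ varies, $h$ runs through all nonzero vectors of $(\mathcal L^{(1)})^\perp$ other than multiples of $[0;c]$. This space has dimension $n-2\ge2$, so by continuity all its nonzero vectors are eigenvectors of $B^H$. Hence $B^H$ acts on it as a scalar $\bar\alpha\neq0$, that is,
$$\operatorname{range}(B-\alpha I)\subseteq\mathcal L^{(1)}.\tag{16}$$
Since $I-Q=e_1e_1^H$, this is the second condition in (11).

*Step 3: $a\parallel e_1$.* By (16), $a\in\mathcal L^{(1)}$. Suppose that $a\notin\mathcal L^{(0)}$. If $l\ge1$ and $b,\dots,D^lb$ are independent, then $C$ maps $\mathcal L^{(l)}\setminus\mathcal L^{(l-1)}$ into $\mathcal L^{(l+1)}\setminus\mathcal L^{(l)}$. By (16), $B$ maps the latter set into itself. Therefore
$$(BC)^la\in\mathcal L^{(l+1)}\setminus\mathcal L^{(l)}\quad\text{whenever }b,\dots,D^lb\text{ are independent}.\tag{17}$$

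For a dense set of matrices $D$ we have $\Delta(D)\ne0$, and (17) applies to all $l\le n-2$. Then $\Phi(D)=0$ gives $z(D)\in\mathcal U^{(n-1)}$. Since $z(D)\in\mathcal L^{(i)}$, (17) forces $z(D)\in\mathcal U^{(i)}$. By continuity, the matrix
$$\big[a,\ \dots,\ (BC)^{i-1}a,\ \Delta(D)z(D)\big]$$
has rank at most $i$ for every $D$.

Now fix $p_1,\dots,p_i$ as in Lemma 8 and let $\mu$ vary. For the corresponding matrices $D$, (17) shows that $\dim\mathcal U^{(i)}=i$, so $z(D)\in\mathcal U^{(i)}$. To generate $\mathcal U^{(i)}$, the matrix $C$ is applied only to vectors in $\mathbb C\times\operatorname{span}\{p_1,\dots,p_{i-1}\}$, where it does not depend on $\mu$. So one fixed space of dimension $i$ contains $[1;\sum_l\mu_lp_l]$ for a dense set of $\mu$. These vectors span a space of dimension $i+1$, a contradiction. Hence $a\parallel e_1$, which is the first condition in (11). □

We can now prove the main result.

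**Theorem 10** (Characterization of the equivalence). *Under (H), the following statements are equivalent.*

*(a) $S^{-1}=\alpha Q+\sigma uv^H+\tau\,Qr_ur_v^HQ$ for some $\alpha,\sigma,\tau\in\mathbb C$.*

*(b) For every $A\in\mathcal A$ and every $i\ge0$ such that $s^{(i)},t^{(i)}$ exist and $\beta^{(i)}\ne0$, the iterates $u^{(i+1)},v^{(i+1)}$ exist and satisfy (12).*

*(c) For some $i$ with $2\le i\le n-2$, and all $A$ in some subset of $\mathcal A$ that is not a null set, $s^{(i)},t^{(i)}$ exist and*
$$u+s^{(i)}\in\mathcal U^{(n-1)},\qquad v+t^{(i)}\in\mathcal V^{(n-1)}.$$

*Proof.* (a)⇒(b). Since $S$ is nonsingular and $n\geq4$, we have $\alpha\ne0$. Apply Lemma 4 and Theorem 6.

(b)⇒(c). Take $i=2$ and use the coordinates (14). Lemma 8 provides a matrix $D$ with $\Delta(D)\ne0$ and $\beta^{(2)}=\beta^{(0)}+\mu_1c^Hp_1+\mu_2c^Hp_2\ne0$. So the polynomial $\Delta\beta^{(2)}$ is nonzero almost everywhere. There, (12) places the two vectors in $\mathcal U^{(3)}\subseteq\mathcal U^{(n-1)}$ and $\mathcal V^{(3)}\subseteq\mathcal V^{(n-1)}$.

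(c)⇒(a). Since $\Delta\ne0$ almost everywhere, Lemma 9 applies to the forward problem, and by symmetry to the adjoint problem. In the coordinates (14), $e_1$ is thus an eigenvector of both $S^{-1}$ and $S^{-H}$. Hence $S^{-1}=\operatorname{diag}(\sigma,B_2)$, and there are $\alpha,\alpha'$ with
$$\operatorname{range}(B_2-\alpha I)\subseteq\operatorname{span}\{b\},\qquad\operatorname{range}\big((B_2-\alpha'I)^H\big)\subseteq\operatorname{span}\{c\}.$$
The matrix $(\alpha-\alpha')I$ has order $n-1\ge3$ and rank at most two, so $\alpha=\alpha'$. Therefore $B_2-\alpha I=\tau bc^H$ for some $\tau$, which is (a). □

Statement (c) refers only to the Krylov spaces of TRQI. When (a) fails, no other way of extracting iterates from these spaces can therefore restore the equivalence, except on a null set.

**Remark 11.** The preconditioner of [1, Theorem 12] is the case $Q=Q_P$, $\alpha=\sigma=1$, $\tau=0$. We add three observations under (H).

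1. A preconditioner with $Su=Au$ violates (a), because (a) implies $Su\parallel Mu$. So the initial guesses in case 3 of Lemma 4 cannot be replaced by zero.
2. Let $Q=Q_P$ and $n\ge5$. Suppose that the triples $P^{-1}Mu,\,u,\,Qr_u$ and $P^{-H}M^Hv,\,v,\,Q^Hr_v$ are each independent. Then no rank-one modification of $P$ satisfies (a). Indeed, $\alpha\sigma\ne0$, so by (9) the matrix $S^{-1}-\alpha P^{-1}$ has rank two or three. If $S^{-1}-P^{-1}$ had rank at most one, then $(\alpha-1)P^{-1}$ would have rank at most four. This forces $\alpha=1$, a contradiction.
3. The bound $i\ge2$ in (c) is needed. In the coordinates (14), every $S^{-1}=\operatorname{diag}(1,B_2)$ with $B_2b=b$ and $B_2^Hc=c$ gives $\mathcal U^{(2)}=\mathcal L_R^{(1)}$ and $\mathcal V^{(2)}=\mathcal L_L^{(1)}$. These matrices form a family of dimension $(n-2)^2\ge4$.

### 4.3 Minimal residual solves

We finally consider the forward system alone, in the original coordinates. Right-preconditioned GMRES returns a minimizer $z_{\rm RQI}^{(j)}$ of $\|Mu-Cz\|$ over $u^{(0)}+\mathcal U^{(j)}$. Put
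$$m=Mu/\|Mu\|,\qquad E=(I-mm^H)C,\qquad\varphi(z)=m^HCz.$$
In the correction equation we replace $\Pi_1$ by the orthogonal projector $I-mm^H$. Both have kernel $\operatorname{span}\{Mu\}$, so this changes neither the solutions nor the spaces $\mathcal K_i:=\mathcal K_i(QC,Qr_u)$. GMRES then returns a minimizer $z_{\rm JD}^{(i)}$ of $\|Ez\|$ over $u+\mathcal K_i$.

**Theorem 12** (Failure of the equivalence for GMRES).

1. *Let $S$ be forward tuned to $Q$, and let $E$ be injective on $\mathcal L_R^{(i)}$. Define $q\in\mathcal K_i$ by $(Eq)^HEs=\varphi(s)$ for all $s\in\mathcal K_i$. Then $z_{\rm RQI}^{(i+1)}$ is a positive multiple of*
$$\overline{\varphi(z_{\rm JD}^{(i)})}\;z_{\rm JD}^{(i)}+\|Ez_{\rm JD}^{(i)}\|^2\,q.\tag{18}$$
*It lies in $\operatorname{span}\{z_{\rm JD}^{(i)}\}$ if and only if $\varphi$ vanishes on $\mathcal K_i$.*
2. *Assume (H), $2\le i\le n-2$ and $1\le j\le n-1$. Whatever $S$ is, the matrices $A\in\mathcal A$ with $z_{\rm RQI}^{(j)}\parallel z_{\rm JD}^{(i)}$ form a null set.*

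*Proof.* 1. Write $z_0=z_{\rm JD}^{(i)}$ and $w=\overline{\varphi(z_0)}\,z_0/\|Ez_0\|^2+q$. Since $Ez_0\perp E\mathcal K_i$, we have $(Ew)^HEz=\varphi(z)$ for $z=z_0$ and for $z\in\mathcal K_i$. This therefore holds on $\mathcal L_R^{(i)}$, which equals $u^{(0)}+\mathcal U^{(i+1)}$ by Lemma 3. On this space
$$\|Mu-Cz\|^2=\big|\,\|Mu\|-(Ew)^HEz\,\big|^2+\|Ez\|^2 .$$
The unique minimizer is $z=\|Mu\|\,w/(1+\|Ew\|^2)$, which proves (18). As $z_0\notin\mathcal K_i$, the vector $w$ lies in $\operatorname{span}\{z_0\}$ exactly when $q=0$.

2. For $z=X[\kappa;p]$ we have $Cz=Y^{-H}[\beta^{(0)}\kappa+c^Hp;\ \kappa b+Dp]$, and $Y^{-H}e_1=Mu$. Hence there are a fixed Hermitian positive definite $N$ and a fixed vector $\ell$ such that
$$\|Ez\|^2=(\kappa b+Dp)^HN(\kappa b+Dp),\qquad\varphi(X_2p)=\|Mu\|\,c^Hp+\ell^HDp.$$
In particular, $X^{-1}z_{\rm JD}^{(i)}$ is given by (15) with $L=NDK$ whenever $\Delta(D)\neq0$. For almost all $D$, the following three properties hold.

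- $E$ is injective on $\mathcal L_R^{(i)}$, because $b,\dots,D^ib$ are independent.
- $z_{\rm JD}^{(i)}\notin\mathcal L_R^{(i-1)}$, because the last entry of $\Delta(D)(L^HDK)^{-1}L^Hb$ is a nonzero polynomial by Lemma 8.
- $\varphi$ does not vanish on $\mathcal K_i$, because $\varphi(X_2Db)$ is a polynomial with the nonzero linear part $\|Mu\|c^HDb$.

Suppose the set in the statement is not null. Then Lemma 9 shows that $S$ is forward tuned to $Q$, so $\mathcal U^{(j)}=\mathcal L_R^{(j-1)}$. Choose a matrix in the set that has the three properties. The second forces $j\ge i+1$. Now $z_{\rm RQI}^{(j)}$ lies in $\mathcal U^{(i+1)}\subseteq\mathcal U^{(j)}$ and minimizes the residual there too, so it equals $z_{\rm RQI}^{(i+1)}$. This contradicts part 1 and the third property. □

## 5 An example

Let $M=P=I_4$, $u=v=e_1$, $\theta=\rho(u,v)=0$, and
$$A_\nu=\begin{bmatrix}0&1&0&0\\1&2&1&0\\0&1&2&1\\0&\nu&1&2\end{bmatrix},\qquad\nu\in\mathbb R .$$
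All $A_\nu$ lie in the same set $\mathcal A$. We have $Q_P=\operatorname{diag}(0,1,1,1)$, and the family (3) consists of the nonsingular matrices $S^{-1}=\operatorname{diag}(\sigma,\alpha+\tau,\alpha,\alpha)$.

### 5.1 Equivalence and breakdowns

For $i=2$ we may take $W=[e_2,\,e_3+\nu e_4]$ and $Z=[e_2,e_3]$. Then $\det T=3+2\nu$ and $\det\widehat T=-(2+\nu)$. With $w_\nu=(3+2\nu,\,-2-\nu,\,1,\,\nu)^T$, every member of the family gives
$$u+s^{(2)}=\frac{w_\nu}{3+2\nu},\qquad u^{(3)}=-\frac{w_\nu}{2+\nu}.$$
For $\nu=-2$ only the TJD iterates exist, and for $\nu=-3/2$ only the TRQI iterates exist. Both exceptional cases of Theorem 6 thus occur.

### 5.2 A preconditioner outside the family

For $S^{-1}=\operatorname{diag}(1,1,1,2)$ we find $\mathcal U^{(3)}=\operatorname{span}\{e_1,e_2,e_3+2\nu e_4\}$, which contains $w_\nu$ only if $\nu=0$. For $\nu=0$ the two methods do agree at this step. So a preconditioner outside (3) can give agreement for special matrices, and the null set in Theorem 10 cannot be omitted.

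### 5.3 GMRES

For $\nu=0$, $S=I$ and $i=1$, direct minimization gives $z_{\rm JD}^{(1)}=(1,-\frac25,0,0)^T$ and $z_{\rm RQI}^{(2)}=(-1,\frac12,0,0)^T$. Here $\varphi(z_{\rm JD}^{(1)})=-\frac25$, $\|Ez_{\rm JD}^{(1)}\|^2=\frac15$ and $q=\frac15e_2$. The vector (18) is $(-\frac25,\frac15,0,0)^T$, in agreement with Theorem 12.

## 6 Conclusions

Under (H), the preconditioners that make Petrov–Galerkin TRQI and TJD equivalent for all matrices with given residuals are exactly those of the form (3). Any other preconditioner fails for almost all of these matrices, and for GMRES in the form of Section 4.3 every preconditioner does. The sufficient part covers both tuning strategies of [1], with the initial guesses and conditions of Lemma 4. At a simple eigenvalue, it also yields local quadratic convergence without a smallness condition on a fixed inner tolerance.

The necessity results are generic in $A$ and assume zero initial guesses. A corresponding classification for nonzero initial guesses, or within a prescribed sparsity pattern, is not given here.
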